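# The Algebraic Degree of the $L_q$-Closest-Point to Sufficiently Many Generic Affine Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the algebraic degree of the point that minimizes the sum of $q$-th powers of distances to $k$ generic affine subspaces of $\mathbb R^N$, for every rational $q$ with $1\le q<2$. The formula holds under a dimension condition that is met, in particular, when $k\ge N$ and all dimensions lie between $1$ and $N-2$. For $q=1$ it describes a minimum lying on none of the subspaces. In the same range of dimensions, we show that the Galois group is the full symmetric group if $q=1$ and $k>N$, and that it is unsolvable for every such $q$ if $k\ge15N$. For $L_1$ triangulation from $k\ge3$ generic lines in 3D the degree is $2^{k-1}\binom k3$. We give a closed-form solution for three views and prove that there is no solution by radicals for four or more.

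**Keywords** $L_q$-closest-point · affine subspaces · triangulation · algebraic degree · Galois group

## 1 Introduction / Literature Review

We study the exact computation of an *$L_q$-closest-point* to affine subspaces $\mathcal S_1,\dots,\mathcal S_k$ of $\mathbb R^N$, that is, a minimizer of
$$C_q(x)=\sum_{i=1}^k d(x,\mathcal S_i)^q,\qquad 1\le q<2 .$$
Aftab, Hartley and Trumpf [1] proposed this point as a robust estimator and computed it by a Weiszfeld iteration. They state, without proof, that no closed form exists for $q\ne2$. We ask what equation the point satisfies, and when that equation can be solved by radicals.

Theorem 1 gives the degree of the equation as one coefficient of an explicit rational function, for rational $q$ and sufficiently many generic subspaces of codimension at least two. Theorem 2 describes the Galois group when $k$ is large enough. The statement in [1] turns out to have an exception of practical interest: $L_1$ triangulation from three generic views reduces to quartic equations.

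**Triangulation.** For squared reprojection error the degree is 6 for two views [11] and 47 for three [20]. The general formula, a cubic in the number of views, was proved by Maxim, Rodriguez and Wang [15]. Galois theory was applied to structure from motion in [18]. Here we answer the corresponding questions for the robust cost of [1].

**Sums of distances.** The minimum of a sum of distances to five points in the plane is in general neither constructible [5] nor expressible by radicals [2]. Nie, Parrilo and Sturmfels [16] computed the degree of the level curves of such sums and asked for the degree of the minimum. For subspaces in fixed dimension, Har-Peled [9] gives an approximation algorithm.

Degree formulas are known for the Euclidean and $p$-norm distances to a variety [6,13], and for generic polynomial and second-order cone programs [17]. They do not apply directly to our problem. The squared distance to a subspace is a singular quadric, and all these quadrics come from one Euclidean form, so they can be tangent at infinity even when the subspaces are generic. Accounting for this tangency is the main step of the count.

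We borrow two general methods: counting critical points by logarithmic forms, as in [4], and computing Galois groups by monodromy, as in [10].

## 2 $L_q$ Critical Points

In this section we fix notation and state the results. Write
$$q=2a/b\quad(a,b\text{ coprime}),\qquad e=b-a,\qquad \kappa=2-q=2e/b .$$
Let $\mathcal S_i=c_i+T_i$ have dimension $d_i$ and codimension $r_i$. Let $\mathtt A_i$ and $\mathtt M_i$ be the orthogonal projections onto $T_i$ and $T_i^\perp$. The squared distance is $Q_i(x)=(x-c_i)^{\mathsf T}\mathtt M_i(x-c_i)$.

These definitions extend to $\mathbb C^N$, with the bilinear product $x\cdot y$, provided the product is nondegenerate on $T_i$. Such subspaces of dimension $d_i$ form one orbit $\mathcal G_i$ of $\Gamma=SO(N,\mathbb C)\ltimes\mathbb C^N$. The data space $\mathcal G=\prod\mathcal G_i$ is a rational variety of dimension $\sum r_i(d_i+1)$. *Generic* means outside a proper algebraic subset.

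**Assumption:** Throughout, $k\ge3$, every $r_i\ge2$, $\sum r_i>N$, and
$$\sum_i\min(d_i,r_i)\ge N,\qquad\text{or}\qquad q=1\ \text{ and }\ \sum_i d_i\ge N. \tag{1}$$
This forces $N\ge3$. It holds whenever $k\ge N$ and $1\le d_i\le N-2$.

A *critical point* is a tuple $(x,t_1,\dots,t_k)$ with
$$t_i^b=Q_i(x)\ne0,\qquad \sum_i\xi_i=0,\qquad\text{where }\ \xi_i=t_i^{-e}\,\mathtt M_i(x-c_i). \tag{2}$$
For real $x$ and positive $t_i$ we have $\nabla C_q=q\sum\xi_i$. In counting, we identify tuples whose $t_i$ differ by a common $b$-th root of unity.

Define
$$V_i=1-(q-1)s-\kappa\,(s^{r_i}+s^{d_i+1}),\qquad U_i=V_i+\tfrac\kappa2\,s^{d_i+1}(1-s),$$
and let $[s^N]$ denote the coefficient of $s^N$.

**Theorem 1** *Let $q\in[1,2)$ be rational. Generic subspaces satisfying the Assumption have exactly*
$$\delta=b^{k-1}\,[s^N]\ \frac{2\prod_iU_i-(1+s)\prod_iV_i}{(1-s)^{k+1}\,\bigl(1-(q-1)s\bigr)} \tag{3}$$
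*critical points. They are nondegenerate and have distinct $x$. For rational data outside a thin set, they are conjugate over $\mathbb Q$ and each coordinate of $x$ has degree $\delta$.*

*For generic real data, the $L_q$-closest-point is one of these points if $q>1$. If $q=1$, so is any minimum lying on none of the subspaces.*

Thin sets are the exceptional sets in Hilbert's irreducibility theorem. Rational data outside a thin set are dense among real data [19, Chapter 3].

Let $G$ be the monodromy group of the $\delta$ critical points over $\mathcal G$. It is the Galois group over $\mathbb C(\mathcal G)$ [10]. By Hilbert's theorem it is contained in the Galois group over $\mathbb Q$ for all rational data outside a thin set.

**Theorem 2** *Suppose that $1\le d_i\le N-2$ for all $i$.*

1. *If $q=1$ and $k>N$, then $\delta\ge8$ and $G$ is the symmetric group $S_\delta$.*
2. *If $q\in[1,2)$ is rational and $k\ge3mN$, then $G$ is $m$-transitive. Hence it is unsolvable for $k\ge15N$, and contains the alternating group for $k\ge18N$.*

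When $G$ is unsolvable, the coordinates of a critical point cannot be expressed by radicals in the data.

### 2.1 Properties of the critical equations

Let $\bar{\mathcal I}$ be the set of data together with $(x,t,\xi)$ satisfying
$$\xi_i\in T_i^\perp,\qquad \xi_i\cdot\xi_i=t_i^{2a-b},\qquad \mathtt M_i(x-c_i)=t_i^e\xi_i,\qquad \sum\xi_i=0. \tag{4}$$
The open part $\mathcal I$ where all $t_i\neq0$ is the solution set of (2).

**Lemma 1** *The variety $\mathcal I$ is irreducible, of dimension $\dim\mathcal G$. For generic data, every solution of (4) has these properties:*

1. *It has all $t_i\ne0$ and is a nondegenerate critical point.*
2. *The $\xi_i$ are pairwise linearly independent. If $\sum\omega_i\xi_i=0$ with $\omega_i^b=1$, then the $\omega_i$ are equal.*

*Proof.* We first consider the possible pairs $(\xi,t)$. For $q>1$ they arise from the linear space $\sum\xi_i=0$ by adjoining roots of the distinct irreducible polynomials $\xi_i\cdot\xi_i$. So they form an irreducible variety, smooth where all $t_i\ne0$.

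For $q=1$ the $t_i$ are free, and $\xi$ lies in
$$\mathcal P=\{\xi:\ \xi_i\cdot\xi_i=1,\ \textstyle\sum\xi_i=0\}.$$
Every component of $\mathcal P$ has dimension at least $k(N-1)-N$. Project to $(\xi_3,\dots,\xi_k)$ and put $u=-\sum_{i\ge3}\xi_i$. The fibre is $\{\xi_1\cdot\xi_1=1,\ 2\xi_1\cdot u=u\cdot u\}$. It has dimension at most $N-2$ if $u\ne0$, and is irreducible in the generic case $u\cdot u\ne0,4$. It has dimension $N-1$ if $u=0$, but that condition has codimension at least two. Hence $\mathcal P$ is irreducible. Its equations are transversal unless all $\xi_i$ are parallel.

In both cases the pairs $(\xi,t)$ have dimension $(k-1)N$. Choosing $x$ and $T_i\subset\xi_i^\perp$ determines the data. The total dimension is $kN+\sum d_i(r_i-1)=\dim\mathcal G$.

The part of $\bar{\mathcal I}$ with some $t_i=0$ has smaller dimension. This is clear where all $\xi_i\ne0$. If some but not all $\xi_i$ vanish, each of them loses $N$ dimensions and gains only $d_i$ in the choice of $T_i$. If all vanish, the subspaces have a common point, which is nongeneric since $\sum r_i>N$. Together with generic smoothness, this proves property 1.

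By irreducibility, each condition in property 2 needs only one example. For $q>1$ a generic solution of $\sum\xi_i=0$ will do. For $q=1$ use the edges of a regular planar $k$-gon, suitably ordered. □

The $k$-gon is a smooth real point of $\mathcal P$, so real points are Zariski dense in $\mathcal P$.

Lemma 1 gives all of Theorem 1 except the value of $\delta$. Property 2 shows that $x$ determines the critical point. Rotating the data shows that each coordinate of $x$ generically separates the critical points. Irreducibility and Hilbert's theorem give conjugacy. Finally, a real minimum at which $C_q$ is differentiable solves (4).

## 3 Counting the Critical Points

We express (2) as the degeneracy of a map of vector bundles on a compactification of $\mathbb C^N$. We then show that no degeneracy occurs on the boundary.

### 3.1 The compactification

Give $\mathbb P^N$ coordinates $(x:\tau)$. Let $Y$ be its blow-up along the absolute quadric $\tau=x\cdot x=0$. Let $h$ be the hyperplane class, $B$ the exceptional divisor, and $L=h-B$ the strict transform of the hyperplane at infinity.

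If $\alpha,\beta$ are the equations of $L,B$, then $\tau=\alpha\beta$ and $x\cdot x=\beta\zeta$, where $\zeta$ has class $2h-B$. In these coordinates
$$Y=\{\beta\zeta=x\cdot x,\ \ (\alpha,\zeta)\ne0,\ \ (x,\beta)\ne0\}/(\mathbb C^*)^2. \tag{5}$$

Since $\alpha$ and $\zeta$ have no common zero, $(h-B)(2h-B)=0$. Also $\int h^N=1$ and $\int h^{N-1}B=0$. Therefore, for any power series $\varphi$,
$$\int_Y\varphi(h,B)=[h^N]\bigl(2\varphi(h,h)-\varphi(h,2h)\bigr). \tag{6}$$

The group $\Gamma$ has four orbits on $Y$: $\mathbb C^N$, $L\setminus B$, $B\setminus L$ and $L\cap B$. Indeed, rotations are transitive on isotropic directions and on non-isotropic directions. Translation by $c$ adds $2c\cdot x$ to the fibre coordinate $\zeta/\alpha$ of $B\setminus L$.

Let $\Omega$ be the bundle of 1-forms with logarithmic poles along $L\cup B$. At a point of an orbit $O$, the elements of $\Omega$ with zero residues are the cotangent vectors of $O$. The Euler and conormal sequences of (5) give, in $K$-theory,
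$$\Omega=N\,\mathcal O(-h)+\mathcal O(B-2h)-\mathcal O(-2h).$$

To take $b$-th roots, choose a finite flat cover $Y'\to Y$, with $Y'$ smooth and projective, carrying a line bundle $\mathcal M$ with $\mathcal M^b=\mathcal O(2h)$ [14, Theorem 4.1.10]. We pull back bundles and classes without changing notation, and use rational coefficients. Put $E=\Omega\otimes\mathcal M^a$ and $\Lambda=1-\kappa h$. Since $c_1(\mathcal M^a)=qh$,
$$c(E)=(\Lambda+h)^N(\Lambda+B)/\Lambda. \tag{7}$$

### 3.2 The contribution of one subspace

Take one subspace, of dimension $d$ and codimension $r$, and translate it to the origin. Write $x=y+m$ with $y\in T$ and $m\in T^\perp$, so that
$$Q=m\cdot m=\beta\zeta-y\cdot y.$$
The subvarieties $Z_1=\{m=0\}$ and $Z_2=\{y=\beta=0\}$ of $Y$ are disjoint, of codimensions $r$ and $d+1$. Consider the section
$$\eta=\tfrac12dQ-Q\,d\tau/\tau$$
of $\Omega(2h)$.

Its zero ideal is $(m)(y,\beta)$. The two expressions for $Q$ show that the ideal lies in both factors, which are comaximal. For the reverse inclusion, evaluate $\eta$ on the logarithmic vector fields $y_j\partial_{m_l}-m_l\partial_{y_j}$ and $\beta\partial_{m_l}+2m_l\partial_\zeta$ of the hypersurface in (5). The values are $y_jm_l$ and $\beta m_l$.

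Let $X=\{t^b=Q\}$ in the total space of $\mathcal M$. On $X$, the pair $(t^e,\eta)$ is a section of $(\mathcal O\oplus E)\otimes\mathcal M^e$. Its zero ideal is the product of
$$I_1=(t^e,m),\qquad I_2=(t^e,y,\beta).$$
Let $\hat X$ be the blow-up of this ideal, with exceptional divisors $D_1,D_2$ and projection $\pi:\hat X\to Y'$. The section spans a line subbundle $\ell\subset\mathcal O\oplus E$ on $\hat X$, with
$$c(\ell)=\Lambda+D_1+D_2.$$
At finite points with $t\ne0$, the line $\ell$ is spanned by $(1,\xi)$, where $\xi=t^{-e}m$.

**Lemma 2** *We have $\pi_*\bigl(c(\ell)^{-1}\cap[\hat X]\bigr)=b\gamma$, where*
$$\Lambda\gamma=1-\kappa\,\frac{h^r}{(\Lambda+h)^{r-1}}-\frac\kappa2\,\frac{(\Lambda+2h)\,h^dB}{(\Lambda+h)^d(\Lambda+B)}. \tag{8}$$

*Proof.* Blow up $I_1$ and $I_2$ in the total space of $\mathcal M$, where both are generated by regular sequences. We use $D_j$ also for these exceptional divisors.

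Since $b\ge2e$, the equation $t^b-Q$ lies in $I_1^2$. It also lies in $I_2$. Modulo nilpotents, its initial forms are $-m\cdot m$ and $-\zeta\beta$. Neither vanishes on a component of the corresponding exceptional divisor. Thus $\hat X$ is a divisor of class $2h-\mu_1D_1-\mu_2D_2$, with $\mu_1=2$ and $\mu_2=1$.

Since $D_1$ and $D_2$ are disjoint,
$$\frac{[\hat X]}{\Lambda+D_1+D_2}=\frac1\Lambda\Bigl([\hat X]-\sum_j\frac{2h-\mu_jD_j}{\Lambda+D_j}\cap[D_j]\Bigr).$$
Each $D_j$ is a projective bundle with positive-dimensional fibres over its centre $K_j$. If $n_l$ are the Chern roots of the normal bundle of $K_j$, the $j$-th summand therefore pushes forward to
$$(2h+\mu_j\Lambda)\,[K_j]\Big/\prod_l(\Lambda+n_l).$$
For $K_1$ the roots are $\kappa h$ and $r$ copies of $h$. For $K_2$ they are $\kappa h$, $B$ and $d$ copies of $h$. The classes $[\hat X],[K_1],[K_2]$ push forward to $b$, $eh^r$, $eh^dB$. Now use $\Lambda+\kappa h=1$ and $e/b=\kappa/2$. □

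Stratify each orbit into smooth locally closed pieces, so that $\{Q=0\}$, $Z_1$, $Z_2$ and $Z_2\cap\{\zeta=0\}$ are unions of strata.

**Lemma 3** *Let $z$ lie in an orbit $O$, with $Q(z)=0$. Let $(p,\xi)\in\ell$ at a point of $\hat X$ above $z$.*

1. *The covector $\xi$ has zero residues and is conormal in $O$ to the stratum through $z$.*
2. *If $p\ne0$, then $z\in Z_1\cup Z_2$.*
3. *If $q=1$, $z\in Z_1$ and $p\ne0$, then $\xi\ne0$.*

*Proof.* Off $Z_1\cup Z_2$ the line is spanned by $(0,dQ)$. This proves statement 2, and statement 1 at such points. Elsewhere the line is a limit of lines spanned by $(t^e,\eta)$.

Near $Z_1$ we have $\eta=m\cdot dm+O(|m|^2)$, and $|\eta|$ is comparable to $|m|$. So $\xi$ is a combination of the $dm_l$. If $q=1$, then $|t|\le|m|$, which gives statement 3.

Near $Z_2$ the norm of $(t^e,\eta)$ is comparable to $\epsilon=\max(|t|^e,|y|,|\beta|)$. Both $Q=t^b$ and $\beta\zeta=t^b+y\cdot y$ are $o(\epsilon)$. Hence
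$$\eta=\tfrac12\beta\,d\zeta-y\cdot dy+o(\epsilon).$$
So $\xi$ is a combination of $d\zeta$ and the $dy_j$. If $\zeta(z)\neq0$, then $\beta=o(\epsilon)$ and $d\zeta$ does not occur. □

### 3.3 Absence of boundary solutions

Let $F$ be the fibre product of $\hat X_1,\dots,\hat X_k$ over $Y'$. On $F$ define
$$\sigma:\ \bigoplus_i\ell_i\longrightarrow E\oplus\bigl(\mathcal O^k/\mathcal O\cdot(1,\dots,1)\bigr),\qquad (p_i,\xi_i)_i\longmapsto\Bigl(\sum\xi_i,\ (p_i)_i\Bigr).$$

**Lemma 4** *For generic data, $\sigma$ is injective above every point $z\in Y$ that is at infinity or has some $Q_i(z)=0$.*

*Proof.* Generic translates of smooth subvarieties of a complex homogeneous space meet transversally [12]. We may therefore assume that, in each orbit, the conormal spaces of the strata of different subspaces are linearly independent.

Take a nonzero kernel vector above $z$. Let $p$ be the common value of its $p_i$, and put $I=\{i:Q_i(z)=0\}$.

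If $p=0$, then $\xi_i=0$ for $i\notin I$. Lemma 3 and transversality force the remaining $\xi_i$ to vanish, a contradiction. So we may take $p=1$.

If $z$ is finite, then $I\ne\emptyset$ and (4) holds by continuity. This contradicts Lemma 1.

Now let $z$ be at infinity, in direction $x\neq0$. Let $\Sigma$ be the intersection of its orbit with the strata through $z$ for $i\in I$. In a local trivialization put $\Phi=\sum_{i\notin I}t_i^a$. Then
$$\sum_{i\notin I}\xi_i=\frac1q\,d\Phi-\Phi\,\frac{d\tau}\tau .$$
Taking residues in $\sum\xi_i=0$ gives $\Phi(z)=0$. Lemma 3 then gives $d\Phi|_\Sigma=0$ at $z$.

Suppose that $\mathtt A_jx\ne0$ for some $j\notin I$. Since also $\mathtt M_jx\ne0$, rotating $T_j$ changes $Q_j(z)$, and hence $\Phi(z)$, to first order. It leaves $\Sigma$ unchanged. By Sard's theorem, for generic $\mathcal S_j$ zero is a regular value of $\Phi$ on this part of $\Sigma$. This is a contradiction.

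Thus $x\perp T_j$ for all $j\notin I$. By Lemma 3, $x$ is parallel or perpendicular to every $T_i$ with $i\in I$. These linear conditions have total codimension at least $\sum\min(d_i,r_i)$, so the first alternative in (1) excludes them.

Suppose instead that $q=1$ and $\sum d_i\ge N$. For $j\notin I$, perpendicularity gives, at $z$,
$$\xi_j=t_j\bigl(\tfrac12\,d\log(x\cdot x)-d\tau/\tau\bigr).$$
These covectors sum to zero because $\Phi(z)=0$. Transversality gives $\xi_i=0$ for $i\in I$. By Lemma 3, $z$ then lies in $Z_2$ for each $i\in I$. So $x$ is perpendicular to all the $T_i$, which is impossible for generic data. □

### 3.4 Evaluating the count

The map $\sigma$ goes from rank $k$ to rank $N+k-1$. By the Thom–Porteous formula, its degeneracy class is the degree-$N$ part of $c(E)/\prod c(\ell_i)$, and this class is localized on the degeneracy locus [7, Section 14.4]. We apply it to the cycle class on $F$ obtained by refined intersection of $\prod\hat X_i$ with the diagonal of $(Y')^k$.

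By Lemma 4, the degeneracy locus lies where $F$ is étale over $Y'$, and there its equation is $\sum\xi_i=0$. By Lemma 1 its length is $b\delta$ times the degree of $Y'\to Y$. Pushing forward to $Y'$ and cancelling that degree gives
$$\delta=b^{k-1}\int_Y c(E)\prod_i\gamma_i .$$

Substitute $s=h/(\Lambda+h)$. Equations (7) and (8) become:

| | $c(E)/(\Lambda+h)^N$ | $\gamma_i$ |
|---|---|---|
| $B=h$ | $1/(1-s)$ | $U_i/(1-s)$ |
| $B=2h$ | $(1+s)/(1-s)$ | $V_i/(1-s)$ |

Since $dh/h=ds/\bigl(s(1-(q-1)s)\bigr)$, any series $g$ satisfies
$$[h^N]\,(\Lambda+h)^Ng=[s^N]\,\frac{g}{1-(q-1)s}.$$
Equation (6) now yields (3). This completes the proof of Theorem 1. □

If $d_i+d_j\ge N-1$ for all $i\ne j$, products of two terms $s^{d_i+1}$ do not contribute to (3), and the terms linear in them cancel. The formula then reduces to
$$\delta=b^{k-1}[s^N]\ \frac{\prod_i\bigl(1+\kappa(s+\dots+s^{r_i-1})\bigr)}{1-(q-1)s}. \tag{9}$$
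Otherwise the tangency at infinity can change the answer. For four lines in $\mathbb R^4$ and $q=1$, the degree (3) is 128, whereas (9) would give 152.

## 4 The Galois Group

In this section $1\le d_i\le N-2$ and $k>N$. We begin with $q=1$. Then $t_i$ is a signed distance, $\xi_i$ is a unit vector, and the Hessian is
$$\mathtt H=\sum_i\mathtt P_i/t_i,\qquad \mathtt P_i=\mathtt M_i-\xi_i\xi_i^{\mathsf T}.$$

Take a generic real $\xi\in\mathcal P$. Any two of the hyperplanes $\xi_i^\perp$ span $\mathbb R^N$, so there is a basis with one vector in each of any $N$ prescribed hyperplanes. Choose the $T_i$ so that the ranges of the corresponding $\mathtt P_i$ contain these vectors, and choose all $t_i>0$. Then $\mathtt H$ is positive definite. Hence $\delta>0$, and the minimum lies off the subspaces for an open set of real data.

In (3), each factor $\frac12$ is accompanied by at least $s^2$. So $2^{k-\lfloor N/2\rfloor}$ divides $\delta$, and $\delta\ge8$.

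A doubly transitive group containing a transposition is symmetric. We establish these two properties in turn.

### 4.1 Pairs of critical points for $q=1$

Fix $x$ and a generic $\xi\in\mathcal P$. The remaining parameters $(t_i,T_i)$ for index $i$ have dimension $f_i+N-1$, where $f_i=(d_i-1)(r_i-2)$. Let $R=\sum(f_i+N-1)$.

**Lemma 5** *For $q=1$, the group $G$ is doubly transitive.*

*Proof.* Let $(x',t',\xi')$ be a second critical point, with $v=x-x'\neq0$. Put
$$n_i=\mathtt A_iv=v-t_i\xi_i+t_i'\xi_i'.$$
Call $i$ *regular* if $(\xi_i\cdot\xi_i')^2\ne1$ and $n_i\ne0$.

For a regular index, $v,\xi_i,\xi_i'$ determine $t_i,t_i'$, because $n_i$ is perpendicular to $\xi_i$ and $\xi_i'$. The space $T_i$ satisfies $n_i\in T_i\subset\langle\xi_i,\xi_i'\rangle^\perp$, and so ranges over a Grassmannian of dimension $f_i$. Consequently the pairs with all indices regular form an open subset of a bundle of products of Grassmannians, over an open subset of $\mathbb C^{2N}\times\mathcal P^2$. This set is irreducible.

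It remains to show that pairs with an irregular index do not occur for generic data. A component of such pairs dominating $\mathcal G$ would have dimension $R$ once $x,\xi$ are fixed. By Lemma 1 we may assume $\xi_i'+\xi_j'\ne0$ for $i\neq j$.

Irregularity means that $\mathtt P_iv\cdot\mathtt P_iv=0$ or $\mathtt A_iv=0$. Unless $v$ is parallel to $\xi_i$, this removes at least one dimension from $(t_i,T_i)$.

The equation $\sum\xi_i'=0$ removes further dimensions. Solving it for one regular index removes $N-1$. Solving it for two regular indices removes $N$, since pairs of unit vectors with a given nonzero sum have dimension at most $N-2$. With at least one irregular index we obtain these bounds:

| Position of $v$ | Regular indices | Dimension at most |
|---|---|---|
| parallel to no $\xi_i$ | two or more | $N+R-N-1$ |
| parallel to no $\xi_i$ | one | $N+R-(N-1)-(k-1)$ |
| parallel to no $\xi_i$ | none | $N+R-k$ |
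| parallel to one $\xi_i$ | one or more | $1+R-(N-1)$ |
| parallel to one $\xi_i$ | none | $1+R-(k-1)$ |

All are less than $R$. Hence only one component of distinct pairs dominates $\mathcal G$. □

### 4.2 A transposition for $q=1$

**Lemma 6** *There is a real point of $\mathcal I$, with $\xi$ generic in $\mathcal P$, at which $\ker\mathtt H$ is spanned by one vector $v$ and*
$$\nu_i:=\mathtt P_iv/t_i\ne0,\qquad n_i:=\mathtt A_iv\ne0\quad\text{for all }i,\qquad \sum_i(\xi_i\cdot v)\,|\nu_i|^2\ne0. \tag{10}$$

*Proof.* Fix $x$ and a generic real $\xi$, and allow the $t_i$ to have either sign. For an open set of parameters, $\sum_{i>1}\mathtt P_i/t_i$ is positive definite. Some negative $t_1$ then makes $\mathtt H$ singular. So the singular parameters have real dimension at least $R-1$.

Now count solutions $(v,t,T)$ of $\sum\nu_i=0$ with $v\neq0$. Call $i$ regular if $\nu_i\ne0$ and $n_i\ne0$. Then $v$ and $\nu_i\in\xi_i^\perp$ determine $t_i=\nu_i\cdot v/|\nu_i|^2$ and $n_i$, leaving $f_i$ dimensions for $T_i$.

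The table in Lemma 5 applies with $\nu_i$ in place of $\xi_i'$. Solutions with an irregular index have dimension less than $R$, and the others have dimension at most $R$. Among the latter, the vanishing of the sum in (10) is a proper condition on $(v,\nu)$. To see this, take $\nu_1=-\nu_2\ne0$ and all other $\nu_i=0$, and use $\xi_1+\xi_2\ne0$.

Solutions are invariant under scaling $v$. Therefore the parameters for which (10) fails, or the kernel has dimension above one, have dimension at most $R-2$. □

The sum in (10) is $-\frac13$ times the third derivative of $\sum t_i$ in the direction $v$. So this critical point has multiplicity two. Since $\mathcal I$ is smooth there, the projection $\rho:\mathcal I\to\mathcal G$ has a simple fold. Let $D\subset\mathcal G$ be the irreducible hypersurface containing the image of the nearby fold points.

**Lemma 7** *The monodromy around a generic point of $D$ is a transposition.*

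*Proof.* The fold exchanges two sheets. We must show that no other sheet moves.

*The conormal of $D$.* A tangent vector to $\mathcal G$ is a tuple of affine displacement fields $\phi_i:\mathcal S_i\to T_i^\perp$. Let $p_i=x-t_i\xi_i$ be the foot points. On $\bar{\mathcal I}$ the critical value $C=\sum t_i$ satisfies
$$dC=-\sum_i\xi_i\cdot\phi_i(p_i). \tag{11}$$
The right side defines a map $\bar{\mathcal I}\to T^*\mathcal G$ along which the canonical symplectic form vanishes. So at a smooth point, any vector $(\dot x,\dot t,\dot\xi)\in\ker d\rho$ gives a covector
$$\Theta(\phi)=\sum_i\bigl(\dot\xi_i\cdot\phi_i(p_i)+\xi_i\cdot(d\phi_i)\dot p_i\bigr) \tag{12}$$
that annihilates the image of $d\rho$. At the fold, $\dot\xi_i=\nu_i$ and $\dot p_i=n_i$, and $\Theta$ is the conormal of $D$. Near the point of Lemma 6 we have $\nu_i\cdot\nu_i\ne0$ and $n_i\ne0$.

*No sheet escapes.* Let $u$ be a local equation of $D$, completed to local coordinates. Expand the critical value $C'$ of any sheet as a Puiseux series in $u$. By (11), $\xi_i'$ is minus the derivative of $C'$ under translations of $\mathcal S_i$.

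If $\xi'$ were unbounded, the smallest nonzero exponent $\theta$ of the series would satisfy $\theta<1$. Then $u^{1-\theta}\xi_i'$ would tend to a nonzero multiple of $\nu_i$. Since $\xi_i'\cdot\xi_i'=1$, this contradicts $\nu_i\cdot\nu_i\ne0$. So $\xi'$ has a finite limit.

The conormal of $D$ is nonzero on translations, so the directions $T_i$ are generic at a generic point of $D$. As $\sum d_i\ge N$, the $\xi_i'$ cannot all be parallel. By Sard's theorem applied to the directions, zero is a regular value of the sum map on the product of the unit spheres in the $T_i^\perp$. Equivalently, the linear system $\mathtt M_i(x'-c_i)=t_i'\xi_i'$ in $(x',t')$ has an injective matrix. Hence the sheet converges to a smooth point of $\bar{\mathcal I}$.

*No other sheet ramifies.* Suppose that $d\rho$ has a kernel vector at this limit. By the injectivity just noted, $\dot\xi'\ne0$. The limit points form a local section over $D$, so the covector (12) is again conormal to $D$. After scaling it equals $\Theta$.

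Constant fields $\phi_i$ give $\dot\xi_i'=\nu_i$. Next take fields with values perpendicular to $\nu_i$ and $\xi_i'$. Since $n_i\ne0$, they give $\xi_i\in\langle\nu_i,\xi_i'\rangle$. Both unit vectors are perpendicular to the non-isotropic vector $\nu_i$, so $\xi_i'=\pm\xi_i$.

No proper subsum of the $\xi_i$ vanishes, so all the signs agree. The limit is therefore the original fold point, up to the common sign. □

Lemmas 5 and 7 prove part 1 of Theorem 2.

### 4.3 General $q$

For part 2 we use the principle that sums of independent maps have well-behaved fibres; compare [8].

First, $\delta>0$. For $q>1$ this follows from the existence of a real minimum. The coefficient in (3) lies in $b^{-N}\mathbb Z$, so $\delta\ge b^{k-N-1}\ge m$.

Put $n=mN$ and fix distinct points $x_1,\dots,x_m$. Let $W_i$ consist of a subspace in $\mathcal G_i$ together with a nonzero $b$-th root of each $Q_i(x_l)$. For generic $T_i$, the $Q_i(x_l)$ are square-free and pairwise coprime polynomials in the translation. Hence $W_i$ is irreducible.

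Let $\psi_i:W_i\to\mathbb C^n$ record the vectors $\xi_i$ at the $m$ points. No nonzero covector $\lambda=(\lambda_l)$ makes $\lambda\cdot\psi_i$ constant. Otherwise, changing the $l$-th root would give $\lambda_l\cdot\mathtt M_i(x_l-c_i)=0$ for all subspaces, and so $\lambda_l=0$.

Write $\Psi_I=\sum_{i\in I}\psi_i$. It has three properties.

1. **Dominance for $|I|\ge n$.** Each new summand can increase the rank of the differential until that rank is $n$.

2. **Irreducible generic fibre for $|I|\ge2n$.** Write $\Psi_I=\Psi'+\Psi''$ with both terms dominant. Each factors rationally as a map with irreducible generic fibre followed by a finite cover of $\mathbb C^n$. For generic $w$, the covers belonging to $\Psi'$ and $w-\Psi''$ have no common branch divisor. The intersection of their Galois closures is then unramified over $\mathbb C^n$, by purity, and hence trivial. So the covers are linearly disjoint, and the fibre over $w$ is irreducible.

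3. **Submersion for $|I|\ge2n$.** For generic data, $\Psi_I$ is a submersion at every choice of the $x_l$ and the roots. Failure requires $d(\lambda\cdot\psi_i)=0$ for every $i\in I$. This has codimension at least $|I|$, while $(x_1,\dots,x_m,[\lambda])$ has only $2n-1$ parameters.

Split the indices into $I$ and $J$, with $|I|=2n$ and $|J|\ge n$, and let the $x_l$ vary. Tuples of $m$ distinct critical points solve $\Psi_I=-\Psi_J$. By property 3, every component of solutions that dominates $\mathcal G$ also dominates the irreducible space of the $x_l$ and the $W_j$, $j\in J$. By properties 1 and 2 there is only one such component. Hence $G$ is $m$-transitive.

In a 5-transitive group, the stabilizer of a five-element set maps onto $S_5$, so the group is unsolvable. A finite 6-transitive group contains the alternating group, by the classification of finite simple groups [3]. This completes the proof of Theorem 2. □

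## 5 Application: Triangulation

As in [1], each view contributes a line in $\mathbb R^3$. For $k\ge3$ generic lines, (9) gives
$$\delta=b^{k-1}\sum_{j=0}^3\binom kj(2-q)^j(q-1)^{3-j}.$$

| Views $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $q=1$ | 4 | 32 | 160 | 640 |
| $q=4/3$ | 9 | 65 | 393 | 2097 |
| $q=3/2$ | 16 | 120 | 832 | 5376 |

For $q=1$ the degree is $2^{k-1}\binom k3$, and Theorem 2 excludes a general solution by radicals for every $k\ge4$. For three generic lines with directions $u_i$, the following procedure finds the global minimum.

**Algorithm 1.** *Closed-form $L_1$ triangulation from three views.*

1. *Form the three-dimensional space of triples $(\xi_1,\xi_2,\xi_3)$ with $\xi_i\cdot u_i=0$ and $\sum\xi_i=0$.*
2. *In its projective plane, intersect the conics $\xi_1\cdot\xi_1=\xi_2\cdot\xi_2$ and $\xi_2\cdot\xi_2=\xi_3\cdot\xi_3$.*
3. *For each real intersection, solve the three linear equations $(u_i\times\xi_i)\cdot(x-c_i)=0$.*
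4. *On each line $\mathcal S_i$, solve the quartic $(Q_j')^2Q_l=(Q_l')^2Q_j$. Here $\{i,j,l\}=\{1,2,3\}$, and derivatives are taken along the line.*
5. *Return the real candidate from steps 3 and 4 with the smallest cost.*

A minimum off the lines has three unit gradients summing to zero, so it appears in step 3. The linear system there is nonsingular because the Hessian is. A minimum on a line is stationary along that line, so it appears in step 4. Intersecting two conics also reduces to a quartic, so every step can be carried out by radicals.

## 6 Conclusion

We have found the exact algebraic degree of the $L_q$-closest-point for rational $1\le q<2$ and generic subspaces satisfying the Assumption, with the minimum off the subspaces when $q=1$. For $L_1$ triangulation from at least three generic views, a general solution by radicals exists exactly when there are three.

The results do not cover hyperplanes, or families that fail (1), such as families consisting only of points. For $q>1$ we have proved unsolvability only when $k\ge15N$. It remains to decide whether the group is already symmetric for $k>N$, as it is for $q=1$.

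## References

1. Aftab, K., Hartley, R., Trumpf, J.: Lq-closest-point to affine subspaces using the generalized Weiszfeld algorithm. International Journal of Computer Vision (2015)
2. Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete & Computational Geometry (1988)
3. Cameron, P.J.: Permutation Groups. Cambridge University Press (1999)
4. Catanese, F., Hoşten, S., Khetan, A., Sturmfels, B.: The maximum likelihood degree. American Journal of Mathematics (2006)
5. Cockayne, E.J., Melzak, Z.A.: Euclidean constructibility in graph-minimization problems. Mathematics Magazine (1969)
6. Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B., Thomas, R.R.: The Euclidean distance degree of an algebraic variety. Foundations of Computational Mathematics (2016)
7. Fulton, W.: Intersection Theory, 2nd edition. Springer (1998)
8. Glazer, I., Hendel, Y.I.: On singularity properties of convolutions of algebraic morphisms. Selecta Mathematica (2019)
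9. Har-Peled, S.: How to get close to the median shape. arXiv:2601.12529
10. Harris, J.: Galois groups of enumerative problems. Duke Mathematical Journal (1979)
11. Hartley, R.I., Sturm, P.: Triangulation. Computer Vision and Image Understanding (1997)
12. Kleiman, S.L.: The transversality of a general translate. Compositio Mathematica (1974)
13. Kubjas, K., Kuznetsova, O., Sodomaco, L.: Algebraic degree of optimization over a variety with an application to p-norm distance degree. Preprint (2021)
14. Lazarsfeld, R.: Positivity in Algebraic Geometry I. Springer (2004)
15. Maxim, L.G., Rodriguez, J.I., Wang, B.: Euclidean distance degree of the multiview variety. SIAM Journal on Applied Algebra and Geometry (2020)
16. Nie, J., Parrilo, P.A., Sturmfels, B.: Semidefinite representation of the k-ellipse. In: Algorithms in Algebraic Geometry. Springer (2008)
17. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM Journal on Optimization (2009)
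18. Nistér, D., Hartley, R., Stewénius, H.: Using Galois theory to prove structure from motion algorithms are optimal. In: IEEE Conference on Computer Vision and Pattern Recognition (2007)
19. Serre, J.-P.: Topics in Galois Theory. Jones and Bartlett (1992)
20. Stewénius, H., Schaffalitzky, F., Nistér, D.: How hard is 3-view triangulation really? In: IEEE International Conference on Computer Vision (2005)
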